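\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[Upper tails for spectral radii]{Sharp upper tails for the spectral radii of sparse non-Hermitian random matrices with Weibull weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z$ be an $n\times n$ matrix whose i.i.d.\ entries are products of a Bernoulli$(p)$ variable and a real centered weight with unit variance and Weibull tail of shape $\alpha$. We determine $-\log\PP(\rho(Z)>t)$ to leading order when $np$ is bounded below, $t\to\infty$, and $(1+\varepsilon)\sqrt{np}\le t\le \sqrt n/(\log n)^{\omega(1)}$. For $\alpha\le2$ the answer is $t^\alpha$, the cost of one large diagonal entry. For $\alpha>2$ it passes through infinitely many transitions at the scale $t\approx(\log n)^{1/\alpha}$, and beyond that scale it is an explicit multiple of $t^2(\log\frac1p)^{1-2/\alpha}$. In this range, the hypothesis $np\gg(\log n)^{2/\alpha}$ in a theorem of H.~Han is necessary and sufficient for outliers to have superpolynomially small probability.
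\end{abstract}

\maketitle

\section{Introduction}

The spectral radius of a dense matrix with i.i.d.\ centered entries of unit variance is asymptotic to $\sqrt n$ \cite{bcct,bcg}, and its large deviations for subgaussian entries are studied in \cite{yh26}. For sparse matrices, the typical location of the spectral edge is the subject of \cite{bbk20,c23,cz26,hl25}. H.~Han \cite{han} proved two results for weighted Erd\H{o}s--R\'enyi digraphs of mean degree $d$. If $d<1$ is fixed, then with high probability the spectral radius is below any prescribed $\phi(n)\to\infty$. If the weights are Weibull of shape $\alpha$ and $d\gg(\log n)^{2/\alpha}$, then it is $(1+o(1))\sqrt d$ in probability. We ask how far these upper bounds can be strengthened, that is, with what probability they fail. The tail estimates of \cite[Theorem 2.11]{bbk20} and \cite[Theorem 1.1]{yh25} are upper bounds with a polynomial prefactor and an unspecified constant in the exponent. To our knowledge, the true rate for these weights was not known in any sparse regime.

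The corresponding Hermitian problem is better understood. The upper tail of the largest eigenvalue was found for constant mean degree in \cite{gn22,ghn24}, and for subgaussian weights and $d\gg\log n$ in \cite{ab23}. The largest singular value of the non-Hermitian model with constant mean degree is treated in \cite{h24}. All of these quantities have a variational characterization. The spectral radius has none, and it can be smaller than the spectral radius of a principal submatrix.

Our upper bound comes from Gelfand's formula, applied on the event that no small subgraph amplifies walks too strongly. Discarding bad subgraphs before taking moments goes back to Friedman \cite{f08}, and for weighted cycles to \cite{bcct}; see also \cite{yh25}. Here a permanent inequality allows powers almost as large as $n$, and we estimate the probability of the discarded event with the exact constant in the exponent. The lower bound comes from three explicit constructions.

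Let $X,Y$ be independent $n\times n$ matrices with i.i.d.\ entries, the diagonal included, and let $Z_{ij}=X_{ij}Y_{ij}$. The entries of $X$ are Bernoulli$(p)$, and we set
\[
d=np,\qquad L=\log(1/p).
\]
The law of $Y_{11}$ does not depend on $n$. It is real, with $\EE Y_{11}=0$ and $\EE Y_{11}^2=1$, and for some $\alpha>0$, as $u\to\infty$,
\begin{equation}\label{W}
\log\PP(|Y_{11}|>u)\sim-u^\alpha,\qquad\text{and, if $\alpha>2$, also}\quad\log\PP(Y_{11}>u)\sim-u^\alpha .
\end{equation}
For symmetric weights the second condition follows from the first. We consider $p=p_n$ and $t=t_n$ such that
\begin{equation}\label{R}
\liminf d>0,\qquad t\to\infty,\qquad \liminf \frac{t}{\sqrt d}>1,\qquad \log\frac n{t^2}\gg\log\log n .
\end{equation}
This allows every fixed $d>0$, on either side of $d=1$, as well as $d=n^{c}$ for every $c\in(0,1)$.

\begin{definition}
The \emph{excess} of a digraph $F$ with $\se(F)$ edges and $\sv(F)$ vertices is $r(F)=\se(F)-\sv(F)$. Loops count as edges. For an integer $r\ge0$, let $c_\alpha(r)$ be the infimum of $\sum_{i,j}V_{ij}^\alpha$ over nonnegative square matrices $V$ with $\rho(V)\ge1$ whose digraph is strongly connected and has excess at most $r$. Put
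\[
J_\alpha(\tau)=\min_{r\ge0}\{r+c_\alpha(r)\tau\},\qquad I(t)=LJ_\alpha(t^\alpha/L)=\min_{r\ge0}\{rL+c_\alpha(r)t^\alpha\}.
\]
\end{definition}

\begin{theorem}\label{main}
Under \eqref{W} and \eqref{R},
\[
\PP(\rho(Z)>t)=\exp\big(-(1+o(1))I(t)\big).
\]
If $\alpha\le2$, then $I(t)=t^\alpha$. If $\alpha>2$, then $J_\alpha$ is piecewise linear with infinitely many corners, and for $t^\alpha\gg L$,
\begin{equation}\label{kappa}
I(t)\sim\kappa t^2,\qquad \kappa:=\min_{u>0}\frac{L+u^\alpha}{u^2}=\frac\alpha2\Big(\frac{2L}{\alpha-2}\Big)^{1-2/\alpha}.
\end{equation}
\end{theorem}

The term $r=0$ corresponds to a single heavy loop. It is optimal exactly when $t^\alpha\le\tau_\alpha L$, where
\[
\tau_\alpha=\inf_{r\ge1}\frac r{1-c_\alpha(r)} .
\]
We have $\tau_\alpha=\infty$ for $\alpha\le2$, and $1<\tau_\alpha\le2/(1-2^{2-\alpha})$ for $\alpha>2$. Below this point, and as long as $t^\alpha=O(\log n)$, we can estimate the probability itself rather than its logarithm.

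\begin{theorem}\label{loop}
Assume \eqref{W}, \eqref{R} and $\limsup t^\alpha/\log n<\tau_\alpha$. With $\eta=2p^{1/4}$,
\[
(1-o(1))\,d\,\PP(|Y_{11}|>t+\eta)\le\PP(\rho(Z)>t)\le(1+o(1))\,d\,\PP(|Y_{11}|>t-\eta).
\]
Moreover, conditioned on $\rho(Z)>t$, we have $\max_i|Z_{ii}|>t-\eta$ with high probability.
\end{theorem}

If in addition $\PP(|Y_{11}|>u)\approx e^{-u^\alpha}$, as in \cite{han}, the probability is of order $de^{-t^\alpha}$. For such weights and levels, this is the best possible form of the bound $\rho(Z)\le\phi(n)$ of \cite[Theorem 1.2]{han}, and it does not require $d<1$. For $\alpha>2$ the constant $\tau_\alpha$ is sharp: by Theorem \ref{main}, the upper bound in Theorem \ref{loop} is false when $\liminf t^\alpha/\log n>\tau_\alpha$.

\subsection{The threshold $d\approx(\log n)^{2/\alpha}$}

Our lower bounds explain the hypothesis of \cite[Theorem 1.5]{han}.

\begin{corollary}\label{threshold}
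Assume \eqref{W}.
\begin{enumerate}
\item Suppose that $d\to\infty$ and $L\gg\log\log n$, and fix $\varepsilon>0$. Then $\PP(\rho(Z)>(1+\varepsilon)\sqrt d)$ decays faster than every power of $n$ if and only if $d\gg(\log n)^{2/\alpha}$.
\item Suppose that $\liminf d>0$ and $d/(\log n)^{2/\alpha}\to b\in[0,\infty)$, and that the matrices $Z=Z_n$ are independent for different $n$. Then
\[
\limsup_{n\to\infty}\frac{\rho(Z_n)}{(\log n)^{1/\alpha}}=\max\{1,\sqrt b\}\qquad\text{almost surely.}
\]
\end{enumerate}
\end{corollary}

Thus for $b<1$ the ratio $\rho(Z_n)/\sqrt d$ does not converge to $1$ almost surely. For fixed $d$, the estimate $O((\log n)^{1/\alpha})$ of \cite[Section 3.1]{han} has the optimal order for an almost sure bound.

\begin{remark}
Convergence in probability does not see this threshold. In the setting of part (1), Theorems \ref{main} and \ref{circular} give $\rho(Z)/\sqrt d\to1$ in probability however slowly $d$ grows, in line with the qualitative results of \cite{c23,hl25}. Our variational problem is a directed relative of the one in \cite{ghn24}, where the optimization over finite graphs appears for $\alpha<2$ instead of $\alpha>2$. We do not treat bounded $t$, complex weights, or $p\ge(\log n)^{-O(1)}$.
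\end{remark}

\subsection{Notations}

We write $f\sim g$ if $f/g\to1$, $f\ll g$ if $f/g\to0$, and $f\approx g$ if $f/g$ is bounded above and below by positive constants. The spectral and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\HS}$. The submatrix of $A$ with rows $S$ and columns $N$ is $A_{SN}$. The digraph of a matrix has an edge for each nonzero entry, and we identify $X$ with its digraph. Subgraphs have no isolated vertices. \emph{Connected} means weakly connected, and the \emph{degree} of a vertex is $\deg^-+\deg^+$. Constants $C$ may change from line to line and never depend on $n$.

\subsection{Organization of paper}

Section 2 collects matrix inequalities, the asymptotics of $c_\alpha$, and a coupling of the weights. Theorem \ref{main} is proved in Section 3. Section 4 proves Theorem \ref{loop} and Corollary \ref{threshold}.

\section{Backgrounds}

\subsection{Sparse circular law}

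The following result is needed only for Corollary \ref{threshold}(2).

\begin{theorem}[{\cite[Theorem 1.2]{rt19}}]\label{circular}
If $d\to\infty$ and $p\to0$, the empirical spectral distribution of $Z/\sqrt d$ converges weakly in probability to the uniform law on the unit disc.
\end{theorem}

\subsection{Matrix inequalities}

The first two lemmas are classical. The first uses the method of Marcus and Newman \cite{mn62}, and the second is a form of Carleman's resolvent inequality.

\begin{lemma}\label{per}
Let $R$ be a square matrix. Let $x_1,\dots,x_m$ and $y_1,\dots,y_m$ be lists of indices in which each index $w$ occurs $a_w$ and $b_w$ times respectively. Then $|\operatorname{per}(R_{x_iy_j})_{i,j}|\le\|R\|^m\prod_w\sqrt{a_w!\,b_w!}$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto symmetric tensors, and let $e_x=e_{x_1}\otimes\dots\otimes e_{x_m}$. The permanent equals $m!\langle Pe_x,R^{\otimes m}Pe_y\rangle$, and $\|Pe_x\|^2=\prod_wa_w!/m!$.
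\end{proof}

\begin{lemma}\label{carleman}
If $\rho(T)\le1-\gamma$ with $\gamma>0$, then $\|(1-T)^{-1}\|\le2\Pi^{C(\gamma)}$, where $\Pi=\prod_{i,j}(1+|T_{ij}|^2)$.
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the eigenvalues of $T$, and let $\sigma_i(\cdot)$ denote singular values. The inequalities of Weyl and Horn \cite[Section 3.3]{hj91}, followed by Hadamard's inequality, give
\[
\prod_i(1+|\lambda_i|^2)\le\prod_i(1+\sigma_i(T^2))\le\prod_i(1+\sigma_i(T)^2)=\det(1+T^*T)\le\Pi .
\]
The norm of $(1-T^2)^{-1}$ is the product of all singular values of $1-T^2$ but the smallest, divided by $|\det(1-T^2)|$. The numerator is at most $\Pi$. The denominator is at least $\prod_i(1-|\lambda_i|^2)\ge\prod_i(1+|\lambda_i|^2)^{-C(\gamma)}\ge\Pi^{-C(\gamma)}$. Finally, $(1-T)^{-1}=(1+T)(1-T^2)^{-1}$ and $\|1+T\|\le2\Pi$.
\end{proof}

We call a nonnegative matrix $A$ \emph{$(s,K)$-stable} if $\rho(A)<s$ and $\|(1-A/s)^{-1}\|\le K$. The next lemma gives a criterion for stability. Let $A$ be nonnegative, with index set $S\sqcup N$ and $A_{NN}=0$. Let $N_0$ be the set of vertices of $N$ with both an incoming and an outgoing edge. Let $F$ consist of the edges of $A$ that avoid $N\setminus N_0$, and put $\nu=\se(F)-|N_0|$. Since $\se(F)\ge2|N_0|$ and $\sv(F)\le|S|+|N_0|$, we have
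\begin{equation}\label{nu}
\se(F)\le2\nu,\qquad\nu\le r(F)+|S| .
\end{equation}

\begin{lemma}\label{block}
In this setting let $\sigma=(1-\gamma)s$ with $0<\gamma<1$, and suppose that $\|A\|\le Bs$. Assume one of the following.
\begin{enumerate}
\item[(a)] $\sum_{f\in F}A_f^2\le\sigma^2$.
\item[(b)] All entries of $A$ are at most $w$, all vertices of $N$ have degree at most $D$, and $\sum_{f\in F'}A_f^2\le\sigma^2-2wDs$ for every set $F'$ of at most $\nu$ edges of $F$.
\end{enumerate}
Put $K=2(1+B)^2/\gamma$. Then $A+E$ is $(s,K)$-stable for every nonnegative $E$ with $\|E\|\le s/K$.
\end{lemma}

\begin{proof}
Fix a real $z\ge s$. Let $g_x,h_x\in\mathbb R^S$ be the column and the row of $A$ at $x\in N_0$, and set
\[
M=A_{SS}+\frac1z\sum_{x\in N_0}g_xh_x^{\mathsf T},\qquad a=\|A_{SS}\|_{\HS},\qquad b=\sum_{x\in N_0}\|g_x\|\|h_x\| .
\]
We claim that $\|M\|\le\sigma$. In case (a) we have $a^2+2b\le\sigma^2$, so $\|M\|\le a+(\sigma^2-a^2)/(2\sigma)\le\sigma$.

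In case (b), form $F'$ from $F$ by deleting, for each $x\in N_0$, the edges of whichever of $g_x,h_x$ has the smaller norm. At most $\nu$ edges remain, so $a^2+b\le\sigma^2-2wDs$. In particular $b\le s^2$. Also $g_x^{\mathsf T}A_{SS}h_x\le w\|g_x\|_1\|h_x\|_1\le wD\|g_x\|\|h_x\|$. Hence
\[
\|M\|_{\HS}^2\le a^2+b^2/s^2+2wDb/s\le a^2+b+2wDs\le\sigma^2 .
\]
This proves the claim. The factorization
\[
1-\frac Az=\begin{pmatrix}1&-A_{SN}/z\\0&1\end{pmatrix}\begin{pmatrix}1-M/z&0\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-A_{NS}/z&1\end{pmatrix}
\]
now gives $\|(1-A/z)^{-1}\|\le K/2$. Thus $1-(A+E)/z$ has an inverse of norm at most $K$ for every $z\ge s$. By the Perron--Frobenius theorem, $\rho(A+E)<s$.
\end{proof}

\subsection{The rate function}

A nonempty subgraph of a connected digraph of excess $r$ has excess at most $r$, because the dimension of the cycle space is monotone. We use this fact repeatedly. The asymptotics below are a weighted, directed counterpart of Hong's bound $\rho^2\le2\se-\sv+1$ for connected graphs \cite{h88}.

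\begin{lemma}\label{rate}
The function $c_\alpha$ is nonincreasing and $c_\alpha(0)=1$. If $\alpha\le2$, then $c_\alpha\equiv1$. If $\alpha>2$, then $c_\alpha(r)\sim r^{1-\alpha/2}$ as $r\to\infty$, and in particular $c_\alpha$ is positive.
\end{lemma}

\begin{proof}
Monotonicity is clear. A strongly connected digraph of excess $0$ is a cycle, and its spectral radius is the geometric mean of its weights. So $c_\alpha(0)=1$, attained by a loop. For $\alpha\le2$ we have $\rho(V)\le\|V\|_{\HS}\le(\sum V_{ij}^\alpha)^{1/\alpha}$.

Let $\alpha>2$. The $m\times m$ matrix with all entries $1/m$ shows that $c_\alpha(m^2-m)\le m^{2-\alpha}$, which gives the upper bound.

For the lower bound, let $V$ be strongly connected with excess at most $r$ and $\sum V_{ij}^\alpha=1$. Put $\lambda=r^{1/2-1/\alpha}$. Fix $D\ge4$, let $S$ be the set of vertices of degree greater than $D$, and let $N$ be its complement. Write $V=A+E$, where $E$ is the part of $V$ in $N\times N$. Then $\|E\|\le D$. All degrees are at least $2$ and $\sum_x(\deg x-2)\le2r$, so $\sum_{x\in S}\deg x\le4r$. Thus $A$ has at most $4r$ edges and $|S|\le4r/D$. By \eqref{nu}, $\nu\le(1+4/D)r$.

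By H\"older's inequality, the squares of any $m$ entries of $V$ sum to at most $m^{1-2/\alpha}$. Hence $\|A\|\le2\lambda$, and the squares of any $\nu$ entries sum to at most $(1+4/D)\lambda^2$. For $r$ large in terms of $D$, Lemma \ref{block}(b) applies with $w=1$, $B=2$, $\sigma=(1+3/D)\lambda$ and $s=(1+4/D)\lambda$. So $\rho(V)<(1+4/D)\lambda$, which means $c_\alpha(r)\ge(1+4/D)^{-\alpha}r^{1-\alpha/2}$. Since $D$ is arbitrary, the lemma follows.
\end{proof}

The lemma implies the assertions about $I$, $J_\alpha$ and $\tau_\alpha$ made in Section 1. Indeed, for $\alpha>2$ the minimizer in $J_\alpha(\tau)$ tends to infinity with $\tau$, so $J_\alpha(\tau)\sim\min_{x>0}(x+x^{1-\alpha/2}\tau)$. Substituting $x=t^2/u^2$ gives \eqref{kappa}. On bounded intervals $J_\alpha$ is a minimum of finitely many affine functions. It grows like $\tau^{2/\alpha}$, so it has infinitely many corners.

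\subsection{Conditional centering}

Conditioning on $|Y_{ij}|$ destroys the centering unless the weights are symmetric. We condition instead on a majorant, using a version of the classical decomposition of a centered law into bounded centered laws.

\begin{lemma}\label{marks}
Let $y$ have the law of $Y_{11}$. There is a coupling $(y,\xi)$ such that $\xi\ge\max\{1,|y|\}$, $\EE[y\mid\xi]=0$, and $\EE e^{\beta\xi^\alpha}<\infty$ for every $\beta<1$.
\end{lemma}

\begin{proof}
Choose an integer $A\ge1$ such that both numbers $\mu_\pm=\EE[y_\pm;|y|\le A]$ exceed $\EE[|y|;|y|>A]$. For integers $j>A$ put $m_j=\EE[y;j-1<|y|\le j]$.

If $|y|>A$, let $\xi=\lceil|y|\rceil$. If $|y|\le A$, let $\xi=j$ with probability $|m_j|/\mu_{\operatorname{sgn}y}$ for each $j>A$ with $m_jy<0$. These probabilities sum to at most $1$, and we let $\xi=A$ otherwise. Then $\EE[y;\xi=j]=m_j-m_j=0$ for $j>A$. The same holds for $j=A$ because $\EE y=0$. Finally, for $j>A$, $\PP(\xi=j)\le(1+Cj)\PP(|y|>j-1)=e^{-(1+o(1))j^\alpha}$.
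\end{proof}

From now on the pairs $(Y_{ij},\xi_{ij})$ are independent copies of this coupling, independent of $X$. For a subgraph $H\subset X$, let $W_H$ be the matrix with entries $\xi_f$ on the edges $f$ of $H$ and zeros elsewhere. Let $\Xi(H)=\sum_{f\in H}\xi_f^\alpha$.

\subsection{Structure of unions of walks}

A \emph{network} is a digraph with two marked vertices $u,v$, possibly equal, that is a nonempty union of walks of positive length from $u$ to $v$. Its \emph{nodes} are $u$, $v$ and the vertices of degree at least $3$. Every other vertex has one incoming and one outgoing edge. The edges therefore split into \emph{chains}, which are directed paths or cycles running from a node to a node with no node in the interior. Every walk from $u$ to $v$ is a concatenation of chains.

If a network has $a$ nodes, $q$ chains and excess $r$, then $r=q-a\ge-1$ and $2q\ge3a-4$. Hence
\begin{equation}\label{chains}
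q\le3r+4 .
\end{equation}

\section{Proof of Theorem \ref{main}}

\subsection{A restricted moment bound}

Let $\cG=\cG(s,k,K)$ be the event that $W_H$ is $(s,K)$-stable for every network $H\subset X$ with at most $2k$ edges. For $N\subset[n]$, define $\cG_N\supset\cG$ in the same way, using only networks inside $N$.

\begin{proposition}\label{moment}
For each $\gamma>0$ there is a constant $C$ with the following property. If $d\le(1-\gamma)s^2$, $K\ge1$ and $CK^6k\le n$, then for all $N\subset[n]$ and $0\le i\le k$,
\[
\EE\big[\|(Z_{NN})^i\|_{\HS}^2\,;\cG_N\big]\le CK^4n\,s^{2i}.
\]
\end{proposition}

\begin{proof}
We may assume $i\ge1$. Expand the squared norm as a sum over pairs of walks $P,P'$ in $N$ of length $i$ with common endpoints $u,v$. Their union is a network $H$ with at most $2k$ edges. Let $n_f$ be the total number of times they use the edge $f$.

Condition on $X$ and $\xi$, which determine $\cG_N$. A pair contributes zero if some $n_f=1$. Otherwise its contribution, divided by $s^{2i}$, has modulus at most
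\begin{equation}\label{pair}
\prod_{f\in H}\frac{X_f\,\EE[Y_f^2\mid\xi_f]}{s^2}\cdot\prod_{f\in H}\Big(\frac{\xi_f}s\Big)^{n_f-2}.
\end{equation}

We first sum the second product over all pairs with a given network $H\subset X$, working on $\cG_N$. Suppose $H$ has $a$ nodes and $q$ chains. Read $P$ and then $P'$, and remove the first two traversals of every chain. What remains is $2q+2$ walks in $H$, possibly empty. Each starts where a removed traversal finishes, or at the beginning of $P$ or $P'$. Each ends where a removed traversal begins, or at the end of $P$ or $P'$. Label the removed traversals by their chain and by a number in $\{1,2\}$. The pair $(P,P')$ is then determined by a bijection from the $2q+2$ starts to the $2q+2$ ends, together with the connecting walks.

Summing over all connecting walks from $x$ to $y$ gives $R_{xy}$, where $R=\sum_{m\ge0}(W_H/s)^m$ has norm at most $K$. Our sum is therefore at most a permanent of entries of $R$. In this permanent a node $w$ occurs $2(\deg^-w+1_{w=u})$ times as a start and $2(\deg^+w+1_{w=v})$ times as an end. By Lemma \ref{per} and the inequality $(2b)!\le4^b(b!)^2$, the sum is at most
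\[
(2K)^{2q+2}(q+1)^2\,\pi(H),\qquad\pi(H):=\prod_{w\text{ node}}(\deg^-w)!\,(\deg^+w)! .
\]
This bound is deterministic, and the first product in \eqref{pair} has expectation $(p/s^2)^{\se(H)}$.

It remains to sum over $H$. The number $\pi(H)$ counts the ways of ordering the incoming edges and the outgoing edges at each node. A network with such orderings is determined by the following data: its set of nodes; the vertices $u,v$; the in- and out-degrees of the nodes, for which there are at most $16^q$ choices; a bijection from the $q$ outgoing positions to the $q$ incoming positions; and the list of interior vertices of each chain. Since $\sum_{m\ge1}n^{m-1}(p/s^2)^m\le1/(\gamma n)$, the networks with given $a$ and $q\le2k$ satisfy
\[
\sum_H\pi(H)\Big(\frac p{s^2}\Big)^{\se(H)}\le\binom na\frac{a^2\,16^q\,q!}{(\gamma n)^{q}}\le C^q\,n\Big(\frac{2k}n\Big)^{g},\qquad g:=q-a+1\ge0 .
\]
By \eqref{chains}, $q+1\le3g+2$. The total is therefore at most $CK^4n\sum_{g\ge0}(CK^6k/n)^g$. This proves the proposition after enlarging $C$.
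\end{proof}

\subsection{Upper bound}

Write $I=I(t)$ and $\ell=\log n$. Then $I\ge\min\{t^\alpha,L\}\to\infty$, and $\log\ell\ll L\le\ell+O(1)$ by \eqref{R}. Passing to subsequences, we may assume that $t^\alpha/L$ and $\log t/\log\ell$ converge in $[0,\infty]$. Fix a small $\delta>0$ and put
\[
\beta=1-\delta,\qquad s_1=(1-3\delta)t,\qquad s_2=(1-2\delta)t,\qquad s=(1-\delta)t,\qquad k=\lceil I\ell^2\rceil .
\]
Let $M=\EE e^{\beta\xi^\alpha}$. For small $\delta$ we have $\limsup d/s^2<1$.

\begin{proposition}\label{local}
There is a deterministic $K=p^{-o(1)}\ge1$ with $K^6k\ll n$ such that, for large $n$, $\PP(\cG^c)\le e^{-(1-C_\alpha\delta)I}$. The constant $C_\alpha$ depends only on $\alpha$.
\end{proposition}

Given this, Proposition \ref{moment} and the inequality $\rho(Z)^k\le\|Z^k\|_{\HS}$ yield
\begin{equation}\label{bulk}
\PP(\rho(Z)>t,\ \cG)\le CK^4n(1-\delta)^{2k}\ll e^{-2I}.
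\end{equation}
Letting $\delta\to0$ gives the upper bound in Theorem \ref{main}. We prove the proposition in two cases.

\begin{proof}[Proof of Proposition \ref{local} when $\log t=O(\log\ell)$]
Here $L\sim\ell$ and $\log k=O(\log\ell)$. Put $j=\lceil L/\log^2t\rceil$. We have $d\le t^2$, and $I=O(L+L^{1-2/\alpha}t^2)$ when $\alpha>2$. It follows that
\begin{equation}\label{j}
\log k\ll j,\qquad j\log(1+Md)\ll L,\qquad t^{-\min\{\alpha,2\}}(I+L)\ll j .
\end{equation}

Call a network \emph{short} if it has at most $2k$ edges and all its chains have length at most $j$. By \eqref{chains}, a short network of excess $r$ has at most $(3r+4)j$ edges. It has one of at most $k^{C(r+2)}$ isomorphism types, since a type is specified by $u,v$ and by the end nodes and length of each chain. A type with $\se$ edges has at most $n^{\se-r}$ labelled copies. So, uniformly in $r\ge-1$,
\begin{equation}\label{first}
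\EE\sum_{\substack{F\subset X\text{ short}\\ r(F)=r}}e^{\beta\,\Xi(F)}\le k^{C(r+2)}n^{-r}(1+Md)^{(3r+4)j}=e^{-rL+o(L)(r+2)} .
\end{equation}

Let $I_1(x)=\min_{r\ge1}\{rL+c_\alpha(r)x^\alpha\}$, so that $I(x)\le I_1(x)\le I(x)+L$. Consider four events:
\begin{itemize}
\item[$\cB_0$:] some loop $f$ of $X$ has $\xi_f>s_1$;
\item[$\cB_1$:] some cycle of $X$ of length $m\ge2$ has $\prod_f\xi_f>s_1^m$;
\item[$\cB_2$:] some short $F\subset X$ with $r(F)\ge1$ has $r(F)L+\Xi(F)\ge I_1(s_1)$;
\item[$\cB_3$:] some short $F\subset X$ with $r(F)\le0$ has $\Xi(F)\ge4(I+L)$.
\end{itemize}
By the AM--GM inequality, a cycle of length $m$ with $\prod_f\xi_f>s_1^m$ has $\Xi\ge ms_1^\alpha$. The expected number of such cycles is thus at most $(Mde^{-\beta s_1^\alpha})^m$. For the other two events we use \eqref{first} and Markov's inequality. For large $n$ this gives
\begin{equation}\label{bad}
\begin{gathered}
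\PP(\cB_0)\le e^{-(\beta-o(1))s_1^\alpha},\qquad\PP(\cB_1)\le e^{-(2\beta-o(1))s_1^\alpha},\qquad\PP(\cB_3)\le e^{-2I},\\
\PP(\cB_2)\le e^{-\beta I_1(s_1)}\sum_{r\ge1}e^{-(\delta-o(1))rL}\le e^{-\beta I_1(s_1)} .
\end{gathered}
\end{equation}
Both $s_1^\alpha$ and $I_1(s_1)$ are at least $(1-3\delta)^\alpha I$. It therefore suffices to show that $\cG$ holds when none of the four events occurs.

Assume none occurs, and let $F\subset X$ be short. Then $\Xi(F)\le4(I+L)$. We also have $\rho(W_F)\le s_1$. Otherwise some strongly connected component of $F$ has spectral radius above $s_1$. If $r(F)\le0$, this component is a cycle, and $\cB_0$ or $\cB_1$ occurs. If $r(F)\ge1$, then $\Xi(F)\ge c_\alpha(r(F))s_1^\alpha$, and $\cB_2$ occurs. Next, $\xi\ge1$ and \eqref{j} give
\[
\sum_{f\in F}\log(1+\xi_f^2/s_2^2)\le Ct^{-\min\{\alpha,2\}}\,\Xi(F)=o(j).
\]
By Lemma \ref{carleman}, $\|(1-W_F/s_2)^{-1}\|\le e^{o(j)}$, uniformly in $F$.

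Now let $H\subset X$ be any network with at most $2k$ edges, and let $1\le i\le j$. The walks of length $i$ in $H$ from $x$ to $y$, if there are any, form a short network $F$. Hence $(W_H^i)_{xy}=(W_F^i)_{xy}\le e^{o(j)}s_2^i$. Since $H$ has at most $4k=e^{o(j)}$ vertices, we get $\|W_H^i\|\le e^{o(j)}s_2^i$. In particular $\|W_H^j\|\le s^j/2$. Summing the Neumann series in blocks of length $j$ shows that $W_H$ is $(s,K)$-stable with $K=e^{o(j)}=n^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local} when $\log t\gg\log\ell$]
Now every fixed power of $\ell$ is $t^{o(1)}$. Also $I=O(t^2\ell)$ and $k=O(t^2\ell^3)$. We will obtain $K=O(\ell^6)$, which has the required properties by \eqref{R}.

Let $T$ be the sum of those $\xi_{ij}^\alpha$ that exceed $\ell^2$. Then $\EE e^{\beta T}\le(1+Ce^{-\delta\ell^2/2})^{n^2}\le2$, so $\PP(T>x)\le2e^{-\beta x}$. Throughout, $H\subset X$ is a network with at most $2k$ edges.

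Suppose first that $\alpha<2$. If $T\le s_1^\alpha$, then $\|W_H\|_{\HS}\le T^{1/\alpha}+\sqrt{2k}\,\ell^{2/\alpha}\le s_2$, because $k=\lceil t^\alpha\ell^2\rceil$. So $\cG$ holds with $K=1/\delta$, and this case is complete.

Suppose that $\alpha\ge2$, and put $\kappa=1$ if $\alpha=2$, so that $I\sim\kappa t^2$. We work on the event $T\le2I$, which fails with probability at most $e^{-I}$. On this event
\begin{equation}\label{mass}
\sum_{f\in H}\xi_f\le\sum_{f\in H}\xi_f^2\le\Xi(H)\le2k\ell^2+2I\le t^2\ell^6 .
\end{equation}

\emph{Step 1: a union bound.} Call a digraph on a subset of $[n]$ \emph{concentrated} if it has no isolated vertices and its vertices can be numbered $1,2,\dots$ so that the numbers at the two ends of each edge have product at most $Q=4t^2\ell^{26}$.

To specify a concentrated digraph with $\sv$ vertices and $\se$ edges, first choose its vertex set. Then record for each vertex the dyadic interval $[2^h,2^{h+1})$ containing its number. There are at most $2\ell$ such intervals. Edges can only join classes $h,h'$ with $2^{h+h'}\le Q$, which leaves at most $4\ell^2Q\le t^2\ell^{29}$ possible edges. The number of these digraphs is therefore at most
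\[
\frac{n^{\sv}}{\sv!}(2\ell)^{\sv}\frac{(t^2\ell^{29})^{\se}}{\se!}\le e^{2t^2/\ell}\,p^{-\sv}\,\ell^{35\se}.
\]
Here we used $1/m!\le e^xx^{-m}$ with $x=t^2/\ell$, together with $n/t^2\le1/p$ and $\sv\le2\se$. By Markov's inequality, every concentrated $F\subset X$ satisfies
\begin{equation}\label{conc}
r(F)L+\beta\,\Xi(F)\le\beta\kappa s_1^2+37\,\se(F)\log\ell,
\end{equation}
except with probability at most
\[
e^{-\beta\kappa s_1^2+2t^2/\ell}\sum_{\se\ge1}2\se\,(M/\ell^2)^{\se}\le e^{-(1-8\delta)I}.
\]

\emph{Step 2: stability.} We show that \eqref{mass} and \eqref{conc} imply $\cG$. Let $D=\ell^{14}$. Let $\Delta_x$ be the $x$th row sum of $W_H$ plus its $x$th column sum, so that $\sum_x\Delta_x\le2t^2\ell^6$. Write $W_H=A+E$, where $E$ consists of the entries $(x,y)$ with $\Delta_x\Delta_y\le t^2/D$. (Keeping only the edges with a large degree product is in the spirit of the cores of \cite{hms22}.) For nonnegative unit vectors $g,h$, the Cauchy--Schwarz inequality gives
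\[
\sum_{x,y}E_{xy}g_xh_y\le\frac t{\sqrt D}\Big(\sum_{x,y}E_{xy}\frac{g_x^2}{\Delta_x}\Big)^{1/2}\Big(\sum_{x,y}E_{xy}\frac{h_y^2}{\Delta_y}\Big)^{1/2}\le t\ell^{-7}.
\]
So $\|E\|\le t\ell^{-7}$.

Let $S=\{x:\Delta_x>D\}$ and let $N$ be its complement. Then $|S|\le2t^2\ell^{-8}$, and the vertices of $N$ have degree at most $D$. Also $A_{NN}=0$, since $D^3\le t^2$. Let $F$ and $\nu$ be as in Lemma \ref{block}.

Number the vertices of $F$ by decreasing $\Delta$. The $i$th vertex has $\Delta\le2t^2\ell^6/i$, and each edge of $F$ has $\Delta_x\Delta_y>t^2/D$. Hence $F$ is concentrated. By \eqref{nu} we have $r(F)\ge\nu-|S|$ and $37\,\se(F)\log\ell\le\delta\nu L$. Since $|S|L=o(t^2)$, inequality \eqref{conc} gives
\[
\nu L+\Xi(F)\le\kappa s_1^2+o(t^2).
\]
If $\alpha=2$, this is condition (a) of Lemma \ref{block} with $\sigma=s_2$. If $\alpha>2$, then $\kappa\xi^2\le L+\xi^\alpha$, so any set of at most $\nu$ edges of $F$ has $\sum\xi_f^2\le s_1^2+o(t^2)$. By \eqref{mass} we may take $w=(t^2\ell^6)^{1/\alpha}$, and then $wDs=o(t^2)$. So condition (b) holds with $\sigma=s_2$.

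In both cases \eqref{mass} allows $B=2\ell^3$. Thus $K=O(\ell^6)$ and $\|E\|\le s/K$, and $W_H$ is $(s,K)$-stable.
\end{proof}

\subsection{Lower bound}

We first show that the rest of the matrix barely moves an eigenvalue planted in a small block. For a nonempty $S\subset[n]$ with complement $N$, put $\Sigma(z)=Z_{SN}(z-Z_{NN})^{-1}Z_{NS}$. Outside the spectrum of $Z_{NN}$,
\begin{equation}\label{schur}
\det(z-Z)=\det(z-Z_{NN})\det(z-Z_{SS}-\Sigma(z)).
\end{equation}
Let $\cD_S$ be the event that $\rho(Z_{NN})<t$ and $\sup_{|z|\ge t}\|\Sigma(z)\|\le|S|p^{1/4}$. It is independent of all variables indexed by $S\times S$.

\begin{lemma}\label{decouple}
For large $n$ and every $S$, we have $\PP(\cD_S^c)\le e^{-I/2}+p^{1/5}$.
\end{lemma}

\begin{proof}
Let $\mathcal A=\cG_N\cap\{\|(Z_{NN})^k\|\le t^k/2\}$. For small $\delta$, Propositions \ref{moment} and \ref{local} give $\PP(\mathcal A^c)\le e^{-I/2}$. On $\mathcal A$ we have $\rho(Z_{NN})<t$, and the sum $U=\sum_{i\ge0}t^{-i}\|(Z_{NN})^i\|_{\HS}$ is at most twice the sum of its first $k$ terms. Hence $\EE[U;\mathcal A]\le CK^2\sqrt n$.

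For deterministic $A$ we have $\EE\|Z_{SN}AZ_{NS}\|_{\HS}^2=|S|^2p^2\|A\|_{\HS}^2$. The event $\mathcal A$ depends only on variables indexed by $N\times N$. Expanding the resolvent in powers of $Z_{NN}$ therefore gives
\[
\EE\Big[\sup_{|z|\ge t}\|\Sigma(z)\|\,;\mathcal A\Big]\le\frac{|S|p}t\,\EE[U;\mathcal A]\le CK^2|S|\sqrt p .
\]
Markov's inequality and $K=p^{-o(1)}$ complete the proof.
\end{proof}

\emph{One loop.} Let $\eta=2p^{1/4}$. Suppose that $|Z_{ii}|>t+\eta$ and that $\cD_{\{i\}}$ holds. By \eqref{schur} and Rouch\'e's theorem, $Z$ has an eigenvalue within $\eta$ of $Z_{ii}$, so $\rho(Z)>t$. Require also that no other diagonal entry exceeds $t+\eta$ in modulus. The resulting events are disjoint for different $i$. The last two requirements are independent of $Z_{ii}$, and they hold with probability $1-o(1)$ by Lemma \ref{decouple} and $d\,\PP(|Y_{11}|>t)\to0$. Hence
\begin{equation}\label{looplower}
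\PP(\rho(Z)>t)\ge(1-o(1))\,d\,\PP(|Y_{11}|>t+\eta)=e^{-(1+o(1))t^\alpha}.
\end{equation}
This holds for every $\alpha$, and it completes the proof for $\alpha\le2$.

\emph{A subgraph of bounded excess.} Let $\alpha>2$ and $t^\alpha=O(L)$. The minimizer $r$ in $I$ is bounded, so we may assume that it is constant. Fix a matrix $V$ that is admissible for $c_\alpha(r)$ and has $\sum V_{ij}^\alpha\le(1+\delta)c_\alpha(r)$. Say it has $\sv$ vertices and $\se\le\sv+r$ edges.

For each $\sv$-element set $S\subset[n]$, fix an identification with the index set of $V$. Let $\mathcal E_S$ be the event that the edges of $X$ starting in $S$ are exactly those of $V$, and that $Y_f>tV_f$ on each of them. On $\mathcal E_S$ the matrix $Z$ is block triangular, so $\rho(Z)\ge\rho(Z_{SS})>t$. The expected number of these events that occur is
\[
\mu\ge\binom n{\sv}p^{\se}(1-p)^{n\sv}\prod_{f:V_f>0}\PP(Y_{11}>tV_f)\ge e^{-(1+\delta+o(1))I},
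\]
where we used $d\le t^2\ll c_\alpha(r)t^\alpha\le I$.

On $\mathcal E_S$, the set $S$ consists exactly of the vertices reachable from any one of its elements. So the events for distinct intersecting sets are incompatible, while those for disjoint sets are independent. The second moment of the count is thus at most $\mu+\mu^2$, and $\PP(\rho(Z)>t)\ge\mu/(1+\mu)$.

\emph{A growing clique.} Let $\alpha>2$ and $t^\alpha\gg L$. Let $u=(2L/(\alpha-2))^{1/\alpha}$ be the minimizer in \eqref{kappa}, and put $m=\lceil(1+4\delta)t/u\rceil$ and $S=[m]$. Both $u$ and $m$ tend to infinity. All entries of $Z_{SS}$ lie in $(u,(1+\delta)u]$ with probability
\[
e^{-(1+o(1))m^2(L+u^\alpha)}=e^{-(1+o(1))(1+4\delta)^2\kappa t^2}.
\]
Independently, $\cD_S$ holds with probability $1-o(1)$.

Suppose both events occur. Let $V$ be the $m\times m$ matrix with all entries $u$. It is symmetric, with spectrum $\{0,\lambda\}$ where $\lambda=mu$. For $\delta<1/12$ the disc $|z-\lambda|\le3\delta\lambda$ lies in $\{|z|>t\}$. On its boundary,
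\[
\|(z-V)^{-1}\|=\frac1{3\delta\lambda},\qquad\|Z_{SS}-V+\Sigma(z)\|\le2\delta\lambda .
\]
So $\det(z-V-\theta(Z_{SS}-V+\Sigma(z)))$ has no zero on the boundary for any $\theta\in[0,1]$. It has one zero inside for $\theta=0$, and hence also for $\theta=1$ by the argument principle. By \eqref{schur}, $\rho(Z)>t$.

Letting $\delta\to0$ in the last two constructions completes the proof of Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{loop} and Corollary \ref{threshold}}

\subsection{Proof of Theorem \ref{loop}}

The lower bound is \eqref{looplower}. For the upper bound, note that $t^\alpha=O(\log n)$, so we are in the first case of Proposition \ref{local} and $L\sim\log n$. Choose $0<\tau<\tau'<\tau_\alpha$ such that $t^\alpha\le\tau L$ for large $n$. For every $r\ge1$ we have $r\ge\tau'(1-c_\alpha(r))$, and therefore
\[
rL+c_\alpha(r)t^\alpha\ge\Big(\frac r\tau+1-\frac r{\tau'}\Big)t^\alpha\ge\Big(1+\frac1\tau-\frac1{\tau'}\Big)t^\alpha .
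\]
Thus $I=t^\alpha$, while $I_1(t)$ exceeds $t^\alpha$ by a fixed factor. Recall that $\cG^c\subset\cB_0\cup\dots\cup\cB_3$. For small $\delta$, the bounds \eqref{bulk} and \eqref{bad} give a constant $c>0$ with
\[
\PP(\rho(Z)>t,\ \cB_0^c)\le e^{-(1+c)t^\alpha}.
\]

On $\cB_0$ there is an index $i$ with $X_{ii}\xi_{ii}>s_1$. If $|Z_{ii}|\le t-\eta$ and $\cD_{\{i\}}$ holds, then \eqref{schur} shows that $\rho(Z)\le t$. By independence and Lemma \ref{decouple},
\[
\PP\big(\rho(Z)>t,\ \cB_0,\ \max_i|Z_{ii}|\le t-\eta\big)\le Md\,e^{-\beta s_1^\alpha}\big(e^{-t^\alpha/2}+e^{-t^\alpha/(5\tau)}\big).
\]
For small $\delta$ and $c$, this is also at most $e^{-(1+c)t^\alpha}$. By \eqref{looplower}, both error terms are $o(\PP(\rho(Z)>t))$, which proves the conditional statement. The upper bound follows from it, since $\PP(\max_i|Z_{ii}|>t-\eta)\le d\,\PP(|Y_{11}|>t-\eta)$. \qed

\subsection{Proof of Corollary \ref{threshold}}

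For part (1), apply Theorem \ref{main} with $t=(1+\varepsilon)\sqrt d$. We must show that $I\gg\log n$ if and only if $t^\alpha\gg\log n$. One direction follows from $I\le t^\alpha$, and for $\alpha\le2$ the other is immediate. Let $\alpha>2$ and $t^\alpha\gg\log n$, so that $I\approx L(t^\alpha/L)^{2/\alpha}$. If $d\le\sqrt n$, then $L\approx\log n$ and $I\gg\log n$. If $d>\sqrt n$, then $I\sim\kappa t^2\ge\sqrt n$ for large $n$.

For part (2), Theorem \ref{main} gives, for every $x>\sqrt b$,
\[
\PP\big(\rho(Z_n)>x(\log n)^{1/\alpha}\big)=n^{-J_\alpha(x^\alpha)+o(1)}.
\]
If $x>1$, then $J_\alpha(x^\alpha)>1$, because $c_\alpha(0)=1$ and $c_\alpha(1)>0$. If $x<1$, then $J_\alpha(x^\alpha)\le x^\alpha<1$. The first Borel--Cantelli lemma shows that the upper limit is at most $\max\{1,\sqrt b\}$. When $b<1$, the second shows that it is at least $1$. When $b\ge1$, Theorem \ref{circular} gives $\PP(\rho(Z_n)\ge(1-\varepsilon)\sqrt d)\to1$ for every $\varepsilon>0$, so the upper limit is at least $\sqrt b$ almost surely. \qed

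\end{document}
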